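# A Kullback-Leibler Converse to the Learning Bounds for Generalized Bayesian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hellinger risk of a tempered posterior is bounded by the prior mass of Kullback-Leibler (KL) neighborhoods of the truth. We ask whether replacing the likelihood would allow larger neighborhoods. Consider any posterior that ranks candidates by a score which is an arbitrary function of the candidate and the whole sample, but not of the prior. We show that some such posterior obeys a prior-mass bound in an $f$-divergence, uniformly over densities on the unit interval, if and only if that divergence dominates a positive multiple of KL. If the loss is additive over the observations, a Hellinger bound with a universal constant is impossible even when the loss is designed for the given finite model and prior. Finally, we give a one-pass update, outside both classes, whose convergence is controlled by Hellinger prior mass alone, even for dependent observations.

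## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be independent observations from an unknown density $q$, and let $\pi$ be a prior on candidate densities. A generalized Bayesian posterior $\Pi(\cdot|X)$ multiplies the prior by a measure of how well each candidate fits the data, and then normalizes. Zhang [22] studied the case where this factor is the likelihood raised to a power $\alpha<1$. Write $h^2(q,p)=\int(\sqrt q-\sqrt p)^2$. For $\alpha=1/2$, his inequality (7) implies that for every atom $p$ of the prior,

$$\mathbf E_X\int h^2(q,p')\,\Pi(dp'|X)\le \mathbf{KL}(q\|p)+\frac2n\ln\frac1{\pi(p)}.\tag{1}$$

Nothing is assumed about the rest of the prior. Related results appear in [20, 7]. The ordinary posterior has no such property [6].

The two sides of (1) use different distances. A candidate may agree with $q$ except on a set of tiny probability and still have a large KL-divergence, in which case (1) says nothing. One would like to have $h^2$ on both sides, since this would give both insensitivity to the distant prior and robustness to contamination. The natural suspect is the likelihood, and many robust substitutes have been proposed. They include density power losses [13], kernel discrepancies [11], disparities [15] and coarsened likelihoods [17]; a general framework for loss-based updating is given in [10].

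Hellinger robustness has so far been obtained in general models by a different route, in which candidates are tested against one another [8, 4, 5, 3]. Particular criteria such as likelihood and least squares are known to fail [12, 8], and classes of equivariant $M$-estimators have small breakdown points in high dimension [16]. To our knowledge, it was not known whether some other criterion could succeed.

We prove three results.

1. **No prior-independent score succeeds.** Among $f$-divergences, a uniform bound like (1) is possible exactly for those that dominate a multiple of KL. For Hellinger distance and total variation, the posterior can put nearly all its mass on candidates almost singular to $q$, although an almost correct candidate has prior mass independent of $n$. The unfavorable truth and prior depend on $n$ and on the score (Theorems 4.1 and 4.2).
2. **No additive loss succeeds.** For Hellinger distance and total variation, this holds even if the loss is tailored to the finite model and the prior (Theorem 4.3).
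3. **A simple sequential update succeeds.** It compares each candidate with the current posterior average. Its bound involves only Hellinger distances and holds at all times, for arbitrarily dependent data having conditional densities (Theorem 5.1).

The first result is an impossibility theorem in the spirit of Arrow [1]. A score orders two candidates without reference to the others. A robust method must let a large majority of the observations overrule a small minority, and such majorities can form cycles.

## 2 The score formulation of generalized posterior distributions

Until Theorem 4.3, the sample space is $[0,1)$ with Lebesgue measure, and priors have finite support. A *score* is a function $S_n(p,X)\in[-\infty,\infty]$, measurable in $X$ for each density $p$. We assume no continuity, symmetry or additivity.

**Definition 2.1** A *score posterior* assigns to each $n$, $\pi$ and $X$ a probability $\Pi(\cdot|X)$ on the support of $\pi$, measurably in $X$, such that for some scores $S_n$ not depending on $\pi$,

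$$S_n(p',X)\ge S_n(p,X)\quad\Longrightarrow\quad\frac{\Pi(p'|X)}{\pi(p')}\ge\frac{\Pi(p|X)}{\pi(p)}.\tag{2}$$

Every rule $\Pi(p|X)\propto\pi(p)K_n(p,X)$ with $K_n\ge0$ is a score posterior, if we return the prior when the normalizer vanishes. This covers [22, 13, 11, 15, 17] and the Gibbs posteriors of [10] over densities. Such rules minimize an empirical risk under entropy regularization. Other regularizers are covered too.

**Proposition 2.1** *Let $S_n$ be real-valued and let $\varphi$ be strictly convex on $[0,\infty)$. If the density $w$ of $\Pi$ with respect to $\pi$ minimizes $\mathbf E_\pi[\varphi(w)-wS_n]$ among probability densities, then (2) holds.*

*Proof.* If $S_n(p',X)\ge S_n(p,X)$ and $w(p')<w(p)$, moving a little mass from $p$ to $p'$ strictly decreases the objective. $\square$

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$, and put $D_f(q\|p)=\int p\,f(q/p)$, with the usual limiting conventions where a density vanishes. The choices $t\ln t-t+1$, $(\sqrt t-1)^2$ and $|t-1|/2$ give $\mathbf{KL}$, $h^2$ and the total variation $\mathrm{TV}$. Recall that $\mathrm{TV}^2\le h^2\le2\,\mathrm{TV}$.

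We say that a posterior obeys a *$D_f$ learning bound with constant $C$* if, for all $n$, $q$, $\pi$ and all atoms $p$ of $\pi$,

$$\mathbf E_X\int h^2(q,p')\,\Pi(dp'|X)\le C\,D_f(q\|p)+r_n(\pi(p)),\tag{3}$$

where $r_n(\kappa)\to0$ for each fixed $\kappa>0$. This asks much less than (1), since the remainder may vanish arbitrarily slowly and may depend on $\kappa$ in any way.

## 3 Ranking bounds for arbitrary scores

The idea is to split the sample space into $m$ regions, and to consider a density concentrated to degrees $0,1,\dots,m-1$ in these regions. Lower every degree by one, modulo $m$. The old density is sharper than the new one in all regions but one. If the truth is the sharper of the two in every region, the old density is nearly correct and the new one is far away, so a robust score must go down. But after $m$ steps we are back where we started.

To make this a proof, we must arrange that the score cannot exploit the change of truth along the cycle. Also, one cycle forces an error only with probability about $1/m$, so we run many cycles in parallel.

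The following proposition is a special case of a theorem of Austin [2]. We include a short proof. Give $\mathbb T=\mathbb R/m\mathbb Z$ its uniform probability measure.

**Proposition 3.1** *For every $m$ and $\xi>0$ there is $J_0$ with the following property. For every $d$ and every $F:\mathbb T^d\to\mathbb R$ that is 1-Lipschitz in the $\ell_\infty$ metric, there is a set $J$ of at most $J_0$ coordinates with $\|F-\mathbf E[F|x_J]\|_2\le\xi$.*

*Proof.* Almost everywhere, $\sum_i|\partial_iF|\le1$. For the heat semigroup $P_t=e^{t\Delta}$ this gives $\|F-P_tF\|_2^2\le t\|\nabla F\|_2^2\le t$. Take $t=\xi^2/4$. Hypercontractivity on the circle [21], which tensorizes, provides $r\in(1,2)$ independent of $d$ such that $\|P_tg\|_2\le\|g\|_r$ for all $g$.

Let $J=\{i:\|\partial_iF\|_1>\tau\}$, so that $|J|\le1/\tau$. By the Poincaré inequality and $|\partial_iF|\le1$,

$$\|P_tF-\mathbf E[P_tF|x_J]\|_2^2\le m^2\sum_{i\notin J}\|\partial_iF\|_r^2\le m^2\sum_{i\notin J}\|\partial_iF\|_1^{2/r}\le m^2\tau^{2/r-1}.$$

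Choose $\tau$ so that this is at most $\xi^2/4$. Then $F$ is within $\xi$ of a function of $x_J$, and $\mathbf E[F|x_J]$ is the closest such function in $L_2$. $\square$

The next lemma says that every ordering of a high-dimensional discrete torus is violated at most points. Its combination of a density increment with hypercontractivity follows the approach of [14].

**Lemma 3.1** *Let $m\ge10$ and $\beta,\delta\in(0,1)$. There is an integer $b$ such that, with*

$$V=\{v\in\{0,\dots,5\}^b:\ v_i\ne0\text{ for at least }\beta b\text{ indices }i\},$$

*for every $S:\mathbb Z_m^b\to[-\infty,\infty]$ the set*

$$G=\{k:\ S(k)>S(k-v)\text{ for all }v\in V\}$$

*has density less than $\delta$ in $\mathbb Z_m^b$.*

*Proof.* Take $J_0$ from Proposition 3.1 with $\xi=\delta/(4m)$, and put $\sigma=m^{-J_0}/2$. Suppose that $G$ has density at least $\delta$.

Whenever fixing at most $J_0$ of the free coordinates multiplies the density of the current section of $G$ by more than $1+\sigma$, fix them. This happens at most $\ln(1/\delta)/\ln(1+\sigma)$ times. Hence the number of fixed coordinates is bounded independently of $b$ and $S$. Choose $b$ so large that $d\ge\beta b$ coordinates remain free.

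Let $G'\subset\mathbb Z_m^d$ be the final section, of density $\delta'\ge\delta$. For any $|J|\le J_0$, its $m^{|J|}$ sections along $J$ have densities at most $(1+\sigma)\delta'$, with average $\delta'$. Each therefore has density at least $\delta'(1-\sigma m^{|J|})\ge\delta/2$.

On $\mathbb T^d$, define

$$F(x)=\max\{0,\ 1-\operatorname{dist}_\infty(x,\,G'+[0,1)^d)\},$$

and take $J$ from Proposition 3.1. Since $F=1$ on $G'+[0,1)^d$, we have $\mathbf E[F|x_J]\ge\delta/2$. Thus $(\delta/2)\Pr(F=0)\le\xi$, that is, $\Pr(F=0)\le1/(2m)$.

By a union bound, some $x$ satisfies $F(x-3t\mathbf 1)>0$ for $t=0,\dots,m-1$, where $\mathbf 1=(1,\dots,1)$. We can therefore write

$$x-3t\mathbf 1\equiv g_t+e_t\pmod m,\qquad g_t\in G',\quad e_t\in(-1,2)^d.$$

This also holds for $t=m$, with $g_m=g_0$ and $e_m=e_0$. Now $g_t-g_{t+1}\equiv3\cdot\mathbf 1+e_{t+1}-e_t$, and each coordinate of the right side is an integer in $(0,6)$. After restoring the fixed coordinates, each difference lies in $V$. Hence $S(g_0)>S(g_1)>\dots>S(g_m)=S(g_0)$, a contradiction. $\square$

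**Theorem 3.1 (Ranking Bound)** *Let $L\ge2$ and $m\ge5L$ be integers, let $\beta=1-1/L$, and let $\delta\in(0,1)$. There is $M=M(L,m,\delta)$ such that for every $n$, every score $S_n$ and every $\epsilon\in(0,1]$, there are densities $q,p$ and a set $\mathcal B\not\ni p$ of at most $M$ densities, all step functions with values in $[1/L,L^{m-1}]$, satisfying:*

*(i) $q=p$ outside a set of probability $5\epsilon/m$ under both densities, and $L^{-5}\le q/p\le L^m$;*

*(ii) every $p'\in\mathcal B$ has $\mathrm{TV}(q,p')\ge\epsilon\beta^4$ and $h^2(q,p')\ge\epsilon\beta^6$;*

*(iii) with probability at least $1-\delta$ under $q$, $\ \max_{p'\in\mathcal B}S_n(p',X)\ge S_n(p,X)$.*

*Proof.* Take $b$ and $V$ from Lemma 3.1 with $\delta/2$ in place of $\delta$, and let $M=|V|$. Let $N$ be a multiple of $L^{m-1}$ with $n^2L^{m-1}/N\le\delta/2$.

*Construction.* Split $[0,\epsilon)$ into $bm$ regions of length $\mu=\epsilon/(bm)$, indexed by $\rho=(i,j)\in\{1,\dots,b\}\times\mathbb Z_m$. Split each region into $N$ equal cells. Independently in each region, choose uniformly a chain

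$$A_{\rho,0}\supset A_{\rho,1}\supset\dots\supset A_{\rho,m-1},$$

where $A_{\rho,d}$ is a union of $NL^{-d}$ cells. For a vector $u$ of levels $u_\rho\in\{0,\dots,m-1\}$, define

$$p[u]=\frac1L+\beta L^{u_\rho}\mathbf 1_{A_{\rho,u_\rho}}\quad\text{on region }\rho,\qquad p[u]=1\quad\text{on }[\epsilon,1).$$

Every region has mass $\mu$ under every $p[u]$. For $k\in\mathbb Z_m^b$, put

$$u_{ij}(k)=(k_i+j)\bmod m,\qquad u^*_{ij}(k)=\begin{cases}u_{ij}(k)&\text{if }u_{ij}(k)\ge5,\\ m-1&\text{otherwise.}\end{cases}$$

Let $p_k=p[u(k)]$, $q_k=p[u^*(k)]$ and $\mathcal B_k=\{p_{k-v}:v\in V\}$. Distinct $k$ give distinct $p_k$. Coordinatewise,

$$u(k-v)\le u^*(k)\qquad\text{for all }v\in V\cup\{0\}.\tag{4}$$

*Distances.* The densities $q_k$ and $p_k$ differ only in $5b$ regions, where $p_k\le L^4$. This gives (i).

In a region where two densities have different levels, their normalized restrictions are at total variation distance at least $\beta(1-1/L)=\beta^2$. Such a region contributes at least $\mu\beta^2$ to $\mathrm{TV}$ and at least $\mu\beta^4$ to $h^2$. The levels of $q_k$ and $p_{k-v}$ differ whenever $v_i\ne0$ and $u_{ij}(k)\ge5$. This is a fraction at least $\beta(1-5/m)\ge\beta^2$ of the regions, which gives (ii).

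*A common reference experiment.* In experiment $k$, draw the chains and then sample $X$ from $q_k$. In the reference experiment, draw the chains and then sample $X$ from the density whose levels all equal $m-1$. Let $\mathcal A_k$ be the collection of sets $A_{\rho,d}$ with $d\le u^*_\rho(k)$. We claim that the laws of $(\mathcal A_k,X)$ in the two experiments are within $\delta/2$ in total variation.

An observation from $p[u]$ can be generated as follows. With probability $\beta\mu$ for each $\rho$, it gets label $\rho$ and is uniform on $A_{\rho,u_\rho}$. Otherwise it is unlabeled and comes from a background law that depends on neither $u$ nor the chains.

Condition on $\mathcal A_k$ and on the labels, whose joint law is the same in both experiments. In either experiment, two labeled observations share a cell with probability at most $\binom n2L^{m-1}/N\le\delta/4$. Given that no two do, the observations labeled $\rho$ occupy a uniformly random tuple of distinct cells of $A_{\rho,u_\rho^*(k)}$, independently across regions, and are uniform within their cells. In the reference experiment this is because $A_{\rho,m-1}$ is a uniformly random subset of those cells of a fixed size. Both conditional laws are thus within $\delta/4$ of the same law, which proves the claim.

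*Averaging.* Let $E_k$ be the event that $S_n(p_k,X)>S_n(p_{k-v},X)$ for all $v\in V$. For every realization of the chains and of $X$, Lemma 3.1 shows that $E_k$ occurs for less than a fraction $\delta/2$ of the indices $k$. Hence some $E_k$ has probability at most $\delta/2$ in the reference experiment.

By (4), $E_k$ is determined by $(\mathcal A_k,X)$. It therefore has probability at most $\delta$ in experiment $k$. Fix a realization of the chains for which its conditional probability is at most $\delta$, and take $(q,p,\mathcal B)=(q_k,p_k,\mathcal B_k)$. $\square$

The number of competitors $M$ does not depend on $n$, although our proof makes it very large. Only histograms with $O(n^2)$ bins are used, where the constant depends on $L,m,\delta$. The score may thus be designed with full knowledge of any model containing these histograms. It is only denied knowledge of which of them the prior favors.

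## 4 Lower bounds for generalized posterior distributions

We first convert Theorem 3.1 into a statement about posterior mass.

**Lemma 4.1** *Let $L\ge2$ be an integer, $B\ge L^{5L}$, $m=\lfloor\log_LB\rfloor$ and $\delta\in(0,1)$. There is $\kappa>0$ such that for every score posterior, every $n$ and every $\epsilon\in(0,1]$, there are $q,p,\mathcal B$ as in Theorem 3.1 and a prior with $\pi(p)=\kappa$ for which*

$$\mathbf E_X\Pi(\mathcal B|X)\ge1-2\delta .$$

*Moreover $q\le Bp$, and for every $f$,*

$$D_f(q\|p)\le\epsilon\,a_f(L,B),\qquad a_f(L,B)=\frac5m\Big(f(L^{-5})+\frac{f(B)}B\Big).\tag{5}$$

*Proof.* Let $\kappa=\delta/(M+\delta)$ and spread the remaining prior mass evenly over $\mathcal B$. Then $\pi(p)/\pi(p')\le\delta$ for all $p'\in\mathcal B$. On the event in (iii), (2) gives $\Pi(p|X)\le\delta$, and the first claim follows.

By convexity, $f(t)\le f(L^{-5})$ on $[L^{-5},1]$ and $f(t)\le tf(B)/B$ on $[1,B]$. Hence $p\,f(q/p)\le p\,f(L^{-5})+q\,f(B)/B$. Integrating over the exceptional set in (i) gives (5). $\square$

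Since $m$ is of order $\ln B$, the quantity $a_f(L,B)$ can be made arbitrarily small, for any fixed $L$, whenever

$$\liminf_{t\to\infty}\frac{f(t)}{t\ln t}=0.\tag{6}$$

Condition (6) holds for Hellinger distance, total variation, the reverse KL-divergence, and all the $\rho$-divergences of [22].

**Theorem 4.1** *Assume (6).*

*(a) For every $\eta\in(0,1)$ there is $\kappa>0$ such that, for every score posterior and every $n$, there are $q$, $\pi$ and $p$ with $\pi(p)=\kappa$, $D_f(q\|p)\le\eta$, and*

$$\mathbf E_X\,\Pi\big(\{p':\mathrm{TV}(q,p')\ge1-\eta\}\,\big|\,X\big)\ge1-\eta.$$

*(b) Let $\epsilon_n\to0$ and $n\epsilon_n\to\infty$. For every score posterior there are $q_n$, $\pi_n$ and $s_n\to\infty$ such that $\pi_n\{p:D_f(q_n\|p)\le\epsilon_n\}\ge e^{-n\epsilon_n}$ for large $n$, while*

$$\mathbf E_X\,\Pi\big(\{p':h^2(q_n,p')\ge s_n\epsilon_n\}\,\big|\,X\big)\to1.$$

*Proof.* For (a), choose $L$ with $(1-1/L)^4\ge1-\eta$, and then $B\ge L^{5L}$ with $a_f(L,B)\le\eta$. Apply Lemma 4.1 with $\epsilon=1$ and $\delta=\eta/2$.

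For (b), take $L=2$. For each $j\ge2$, choose $B_j\ge2^{10}$ with $a_f(2,B_j)\le1/j$, and let $\kappa_j$ correspond to $\delta=1/j$. Let $j=j(n)\to\infty$ so slowly that $\kappa_j\ge e^{-n\epsilon_n}$ and $j\epsilon_n\le1$ for large $n$. Apply Lemma 4.1 with $\epsilon=j\epsilon_n$, and put $s_n=j/64$. $\square$

Thus the usual prior mass condition, stated with $D_f$ neighborhoods, fails to give its rate uniformly in $q$, whatever the rate and the score. We can now say exactly which divergences may appear in (1).

**Theorem 4.2** *Some score posterior obeys a $D_f$ learning bound with a finite constant if and only if there is $C'<\infty$ such that $\mathbf{KL}(q\|p)\le C'D_f(q\|p)$ for all densities $q,p$.*

*Proof.* Sufficiency is (1). Conversely, assume (3). Taking a one-point prior and letting $n\to\infty$ gives $h^2\le CD_f$.

If (6) held, Theorem 4.1(a) would give $(1-\eta)^3\le C\eta+r_n(\kappa)$ for all $n$, which is false for small $\eta$ and large $n$. Hence $f(t)\ge c\,t\ln t$ for all $t\ge t_0$, for some $c>0$ and $t_0>1$. On $[0,t_0]$, the ratio of $t\ln t-t+1$ to $(\sqrt t-1)^2$ extends continuously and is bounded by some $C_0$. Therefore

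$$t\ln t-t+1\le C_0(\sqrt t-1)^2+f(t)/c\qquad(t>0).$$

Integrating gives $\mathbf{KL}\le(C_0C+1/c)D_f$. $\square$

A common way to put $h^2$ on the right of (1) is to assume $q\le Bp$, which implies $\mathbf{KL}(q\|p)\le(2+\ln B)h^2(q,p)$ [9]. No score avoids this logarithm.

**Corollary 4.1** *Let $C^*(B)$ be the infimum of the constants $C$ for which some score posterior satisfies (3) with $D_f=h^2$ whenever $q\le Bp$. For $B\ge2^{10}$,*

$$\frac{\lfloor\log_2B\rfloor}{640}\le C^*(B)\le2+\ln B.$$

*Proof.* The upper bound follows from (1). Lemma 4.1 with $L=2$ and $\epsilon=1$ gives $(1-2\delta)/64\le10C/m+r_n(\kappa)$. Let $n\to\infty$ and then $\delta\to0$. $\square$

One might try to escape these results by adapting the loss to the prior, for example by mixing each candidate with the prior mean before taking logarithms. The next theorem shows that this cannot give a universal Hellinger bound as long as the loss is summed over the observations.

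**Theorem 4.3** *For every $\eta\in(0,1/2)$ there are a finite sample space $\mathcal X$, a finite model $\{p_\theta:\theta\in\Gamma\}$ and an integer $n_0$ with the following property. For every loss $\ell:\Gamma\times\mathcal X\to\mathbb R$, there are $q$ and $\theta$ such that*

$$\mathrm{TV}(q,p_\theta)\le\eta,\qquad\mathrm{TV}(q,p_{\theta'})\ge1-\eta\quad\text{for all }\theta'\ne\theta,$$

*and, for every $n\ge n_0$, with probability at least $1-\eta$ under $q$,*

$$\min_{\theta'\ne\theta}\sum_{i=1}^n\ell_{\theta'}(X_i)\le\sum_{i=1}^n\ell_\theta(X_i).$$

*Proof.* Choose integers $m\ge4/\eta$, then $r$, then $N$, so that $\zeta=4^{m+2}/r+2^{r-N}\le\eta/4$.

*The model.* Let $\Gamma$ be the $\mathbb F_2$-span of the functions $a\cdot a'$, where $a,a'$ are linear forms on $\mathbb F_2^N$. A nonzero element of $\Gamma$ has degree at most two, so it equals 1 on at least a quarter of $\mathbb F_2^N$ (the Reed-Muller distance bound). Let $\mathcal Y$ be the set of linearly independent $r$-tuples $y=(y_1,\dots,y_r)$ in $\mathbb F_2^N$, and let $\mathcal X=\mathcal Y\times\mathbb F_2^r$. Write $\theta(y)=(\theta(y_i))_{i\le r}$.

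Let $\nu_t$ be the Bernoulli law with mean $(1-2^{-t})/2$. To sample from $p_\theta$, draw $y\in\mathcal Y$ and $t\in\{1,\dots,m\}$ uniformly and independently, draw $e\sim\nu_t^{\otimes r}$, and report $(y,z)=(y,\theta(y)+e)$.

*Separation.* For $\theta'\ne\theta$, consider

$$W=\sum_{i=1}^r\big[\mathbf 1(z_i=\theta(y_i))-\mathbf 1(z_i=\theta'(y_i))\big].$$

Suppose first that the $y_i$ are independent and uniform. Under $\theta$ and given $t$, the summands are independent, lie in $[-1,1]$, and have mean at least $2^{-m-2}$. By Chebyshev's inequality, $\Pr(W\le0)\le4^{m+2}/r$. Conditioning on linear independence changes probabilities by at most $2^{r-N}$. Thus $p_\theta(W\le0)\le\zeta$, and symmetrically $p_{\theta'}(W\ge0)\le\zeta$. Hence $\mathrm{TV}(p_\theta,p_{\theta'})\ge1-\eta/2$.

*The cycle.* For $c\in\Gamma$, define $q_{\theta,c}$ like $p_\theta$, with one change. When $t=m$, the bits $e_i$ are independent given $y$, with

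$$\Pr(e_i=1|y)=\begin{cases}1-2^{-m}&\text{if }c(y_i)=1,\\(1-2^{-m})/3&\text{if }c(y_i)=0.\end{cases}$$

Then $\mathrm{TV}(q_{\theta,c},p_\theta)\le1/m$.

Now take $\theta$ uniform on $\Gamma$ and, independently, $c=a\cdot a'$ with $a,a'$ independent uniform linear forms. Draw $x=(y,z)$ from $q_{\theta,c}$. Given $y$, the bits $c(y_i)$ are independent Bernoulli$(1/4)$, by linear independence. Given $y$ and $t$, the pairs $(e_i,e_i+c(y_i))$ are therefore independent. Their two marginals are $\nu_t$ and $\nu_{t+1}$ if $t<m$. If $t=m$, they are $\nu_m$ and $\nu_1$, because

$$\Pr(e_i=1)=\frac{1-2^{-m}}2,\qquad\Pr(e_i+c(y_i)=1)=\frac{2^{-m}}4+\frac{1-2^{-m}}4=\frac14.$$

Averaging over $t$, we see that $(y,e)$ and $(y,e+c(y))$ have the same law. Each of $\theta$ and $\theta+c$ is uniform and independent of $(c,y,e)$. Hence $(\theta,x)$ and $(\theta+c,x)$ have the same law, and $\mathbf E[\ell_\theta(x)-\ell_{\theta+c}(x)]=0$.

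The terms with $c=0$ vanish. So there are fixed $\theta$ and $c\ne0$ for which $Y=\ell_\theta-\ell_{\theta+c}$ has nonnegative mean under $q_{\theta,c}$.

*Amplification.* Let $x^*$ maximize $Y$, and put $q=(1-\eta/4)q_{\theta,c}+(\eta/4)\delta_{x^*}$. Then $\mathrm{TV}(q,p_\theta)\le\eta/2$, and both distance claims follow.

Let $\omega>0$ be the smallest point mass of any of the laws $q_{\theta,c}$. If $Y\equiv0$, we are done. Otherwise $\max Y>0$, and we rescale so that $\max Y=1$. The nonnegative mean forces $Y\ge-1/\omega$, and $\mathbf E_qY\ge\eta/4$. By Chebyshev's inequality, $\Pr(\sum_iY(X_i)<0)\le16/(n\omega^2\eta^2)$. Take $n_0=\lceil16/(\omega^2\eta^3)\rceil$. $\square$

Under the uniform prior on $\Gamma$, the Gibbs posterior proportional to $\exp(-\sum_i\ell_\theta(X_i))$ therefore has expected squared Hellinger error at least $(1-\eta)^3/2$ for all $n\ge n_0$, although $h^2(q,p_\theta)\le2\eta$. Since $n_0$ does not depend on $\ell$, choosing a different loss or learning rate for each $n$ does not remove the worst case. For a fixed loss, a single $q$ works for all $n\ge n_0$.

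## 5 Convergence bounds for a sequential posterior distribution

A posterior with a universal Hellinger bound can be neither a score posterior nor a Gibbs posterior with a loss fixed before the data are seen. We show that it can still be computed in one pass.

Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$, with conditional density $q_t$ given $\mathcal F_{t-1}$ relative to a $\sigma$-finite measure. Each $\theta\in\Gamma$ supplies an $\mathcal F_{t-1}$-measurable probability density $p_{\theta,t}$. We assume joint measurability. The prior $\pi$ on $\Gamma$ is arbitrary, and no candidate has to be correct. Starting from $\Pi_0=\pi$, define

$$s_t=\int\sqrt{p_{\theta,t}}\ \Pi_{t-1}(d\theta),\qquad T_{\theta,t}=\frac{\sqrt{p_{\theta,t}}-s_t}{\sqrt{p_{\theta,t}}+s_t}\quad(0/0=0),$$

$$\Pi_t(d\theta)\propto\Big(1+\frac{T_{\theta,t}(X_t)}{17}\Big)\Pi_{t-1}(d\theta).\tag{7}$$

The bounded ratio $T$ is the test function of Baraud and Birgé [4], here applied against the posterior average. Updating against the current mixture also occurs in predictive recursion [18] and Soft-Bayes [19]. The following lemma adapts the moment inequalities of [4].

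**Lemma 5.1** *Write $D^2=h^2(q_t,p_{\theta,t})$ and $\bar h_t^2=\int h^2(q_t,p_{\theta',t})\,\Pi_{t-1}(d\theta')$. Then $T=T_{\theta,t}$ satisfies*

$$\frac{\bar h_t^2}8-\frac{5D^2}4\le\int q_tT\le\frac{5\bar h_t^2}4-\frac{D^2}8,\qquad\int q_tT^2\le\bar h_t^2+D^2.$$

*Proof.* Put $a=\sqrt{q_t}$, $u=\sqrt{p_{\theta,t}}$, $s=s_t$ and $e=a-(u+s)/2$. In the $L_2$ norm, let $A=\|a-s\|$ and $v=1-\|s\|^2\ge0$. Then $D=\|a-u\|$ and $\bar h_t^2=A^2+v$. Since $(u+s)T=u-s$,

$$\int a^2T=\frac v4+\frac{A^2-D^2}2+\int e^2T.$$

The last term has absolute value at most $\|e\|^2\le(A+D)^2/4$. This is at most both $3A^2/8+3D^2/4$ and $3A^2/4+3D^2/8$, which gives the first two bounds. Finally, $|aT|\le|u-s|/2+|e|$, so $\int a^2T^2\le\|u-s\|^2/2+2\|e\|^2=A^2+D^2$. $\square$

**Theorem 5.1** *Let*

$$H_n(\theta)=\sum_{t\le n}h^2(q_t,p_{\theta,t}),\qquad R_n=\sum_{t\le n}\bar h_t^2,\qquad\Lambda_n=-\ln\mathbf E_\pi e^{-H_n(\theta)/25}.$$

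*For every $\delta\in(0,1)$, with probability at least $1-\delta$, the update (7) satisfies, simultaneously for all $n$,*

$$R_n\le272\Big(2\Lambda_n+\ln\frac2\delta\Big),\qquad\ln\int e^{H_n(\theta)/136}\,\Pi_n(d\theta)\le40\Lambda_n+21\ln\frac2\delta.$$

*Proof.* Let $g_t(\theta)=1+T_{\theta,t}(X_t)/17$, $G_n=\prod_{t\le n}g_t$ and $Z_n=\mathbf E_\pi G_n$. For $s>0$, the map $u\mapsto(u-s)/(u+s)$ is concave and vanishes at $s$. Jensen's inequality gives $\int g_t\,d\Pi_{t-1}\le1$, which also holds when $s_t(X_t)=0$. Hence $0<Z_n\le1$.

For $|T|\le1$ we have $(1+T/17)^{-1}\le1-T/17+T^2/272$. Lemma 5.1 then gives

$$\mathbf E[g_t^{-1}|\mathcal F_{t-1}]\le e^{(21D^2-\bar h_t^2)/272},\qquad\mathbf E[g_t|\mathcal F_{t-1}]\le e^{(20\bar h_t^2-2D^2)/272}.$$

It follows that

$$U_n=\mathbf E_\pi\,G_n^{-1}e^{(R_n-21H_n)/272},\qquad W_n=\mathbf E_\pi\,G_ne^{(2H_n-20R_n)/272}$$

are nonnegative supermartingales starting at 1. Put $\tau=\ln(2/\delta)$. By Ville's inequality, with probability at least $1-\delta$ both remain at most $e^\tau$ for all $n$.

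The Cauchy-Schwarz inequality gives $e^{R_n/272}(\mathbf E_\pi e^{-21H_n/544})^2\le U_nZ_n$. Since $21/544\le1/25$, on the event above

$$R_n/272-\ln Z_n\le2\Lambda_n+\tau.$$

Both $R_n/272$ and $-\ln Z_n$ are nonnegative. This proves the first claim, and also

$$\ln\int e^{H_n/136}d\Pi_n=\ln W_n+\frac{20R_n}{272}-\ln Z_n\le\tau+20(2\Lambda_n+\tau).\qquad\square$$

For independent observations from $q$ and fixed candidates, $H_n(\theta)=nh^2(q,p_\theta)$. Jensen's inequality and integration over $\delta$ give, for every atom $p$,

$$\mathbf E_X\int h^2(q,p_\theta)\,\Pi_n(d\theta)\le218\,h^2(q,p)+\frac{5440}n\Big(1+\ln\frac1{\pi(p)}\Big).$$

This is the kind of bound that Section 4 rules out for both classes considered there. We have not optimized the constants. Similarly, with probability at least $1-\delta$, whenever $\pi(h^2(q,p_\theta)\le\epsilon_n)\ge e^{-n\epsilon_n}$, Markov's inequality gives

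$$\Pi_n\big(h^2(q,p_\theta)\ge s\epsilon_n\big)\le(2/\delta)^{21}e^{-(s/136-42)n\epsilon_n}\qquad\text{for all }s>0.$$

The closest earlier result is due to Baraud [3]. For independent observations, he obtains Hellinger prior-mass bounds from a posterior that averages tests over pairs of candidates. His criterion depends on the prior and is not additive, in agreement with Section 4. His bounds use ratios of prior masses, and so avoid a factor $\ln n$ that Theorem 5.1 incurs in parametric problems.

What Theorem 5.1 adds is arbitrary dependence, validity at all times, a bound on the cumulative prediction error, and a single pass over the data. With $M$ candidates, (7) uses $O(nM)$ density evaluations and arithmetic operations, and no integrals over the sample space.

The $\rho$-posterior of [5] instead takes a supremum of tests over a model. When that model is fixed independently of the prior, it is a score posterior. Theorem 4.1 then shows that some restriction on the size of the model, as in [5], cannot be dispensed with.

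## 6 Conclusion

The KL-divergence in Zhang's bound is not a defect of the likelihood. Among $f$-divergences, it is forced on every posterior that ranks candidates without reference to the prior and obeys a uniform prior-mass bound. In this sense the tempered likelihood already uses the largest possible neighborhoods, up to constants.

These are worst-case statements. They do not exclude robustness in restricted models or in weaker metrics, nor consistency at a fixed truth in the Hellinger support of a fixed prior. But a Hellinger guarantee valid for all models cannot come from a better prior-independent score, or from a better additive loss. It does follow from letting each candidate compete with the current posterior, one observation at a time.

## References

[1] K. J. Arrow. *Social Choice and Individual Values*. Wiley, 1951.

[2] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 211:221–238, 2016.

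[3] Y. Baraud. From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields*, 188:159–234, 2024.

[4] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46:3767–3804, 2018.

[5] Y. Baraud and L. Birgé. Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.*, 48:3699–3720, 2020.

[6] A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27:536–561, 1999.

[7] A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 47:39–66, 2019.

[8] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325, 2006.

[9] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

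[10] P. G. Bissiri, C. C. Holmes, and S. G. Walker. A general framework for updating belief distributions. *J. R. Stat. Soc. B*, 78:1103–1130, 2016.

[11] B.-E. Chérief-Abdellatif and P. Alquier. MMD-Bayes: robust Bayesian estimation via maximum mean discrepancy. In *Symposium on Advances in Approximate Bayesian Inference*, 2020.

[12] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[13] A. Ghosh and A. Basu. Robust Bayes estimation using the density power divergence. *Ann. Inst. Statist. Math.*, 68:413–437, 2016.

[14] J. Hązła, T. Holenstein, and E. Mossel. Product space models of correlation: between noise stability and additive combinatorics. *Discrete Analysis*, 2018.

[15] G. Hooker and A. N. Vidyashankar. Bayesian model robustness via disparities. *TEST*, 23:556–584, 2014.

[16] R. A. Maronna. Robust $M$-estimators of multivariate location and scatter. *Ann. Statist.*, 4:51–67, 1976.

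[17] J. W. Miller and D. B. Dunson. Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.*, 114:1113–1125, 2019.

[18] M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 64:306–322, 2002.

[19] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*, 2017.

[20] S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. B*, 63:811–821, 2001.

[21] F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.*, 37:218–234, 1980.

[22] T. Zhang. Learning bounds for a generalized family of Bayesian posterior distributions. In *Advances in Neural Information Processing Systems 16*, 2003.
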